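# A Short Proof of Sufficient Pruning Conditions for MINLP in Gas Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planning of gas network extensions leads to mixed-integer nonlinear programs (MINLPs). Once the discrete decisions are made, a non-convex feasibility problem remains, the active transmission problem. For monotone pressure loss laws and consistent height factors, Humpola showed that a mixed-integer linear program (MILP) with indicator constraints, built from a solution of the network equations, gives a sufficient condition for its infeasibility. We prove this theorem, in the full generality of his 2015 report, by a short direct argument. Any feasible network state yields an explicit MILP solution with positive objective value, whose key entries are the signs of the pressure differences between the two states. Each constraint is then checked at a single node or arc. The same proof shows that the pruning condition can be strictly strengthened.

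**Keywords:** Gas Networks; Mixed-Integer Nonlinear Programming; Infeasibility Certificates.

## 1 Introduction

Extending a gas transport network is expensive, so its operator wants the cheapest selection of pipelines, valves, compressors and control valves that meets a given demand. The selection is discrete and the physics is nonlinear; see Hante and Schmidt [2] for MINLP models of gas transport. A branch-and-bound method for this task must repeatedly show that a fixed network configuration cannot be operated. Because the constraints are non-convex, the failure of a local solver does not establish this.

Several ways to obtain rigorous conclusions are known. Borraz-Sánchez et al. [1] relax the expansion problem to a mixed-integer second-order cone program. Vuffray, Misra and Chertkov [7] compare two network states along paths and show that potentials depend monotonically on withdrawals. Srinivasan et al. [6] observe that a compressor with a fixed ratio preserves the order of two pressures, and they derive an infeasibility criterion from a uniqueness theorem. Humpola [4] treats adjustable elements with operating ranges. From a state that solves the network equations but may violate the bounds, he builds an *infeasibility detection MILP*. His main result [4, Theorem 1] says that the configuration is infeasible whenever this MILP is infeasible or has optimal value zero.

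The proof in [4] turns a feasible state into an MILP solution with positive objective value. Its main difficulty is one block of variables, called $x$, which takes two lemmas. The first grows a partition of the nodes into three classes and justifies it by propagating pressure inequalities along paths. The second assigns the values $-1,0,1$ to the classes and checks the arcs between them in six cases, two of which split again.

Here we replace both lemmas by two formulas. The node value $x_v$ is the sign of the difference between the two pressures at $v$. The arc value $x_a$, for $a=(v,w)$, is the admissible number closest to $x_w-x_v$. The first formula removes the iterative construction and the path argument. The second makes the bounds on $x_a$ automatic and leaves one implication and its mirror image to verify. We keep from [4] the argument by contraposition, the use of three node values, and the choice of the remaining variables, but we invoke none of its results.

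A journal version of [4] was published by Humpola and Serrano [5], and related material is in the thesis [3]. We did not have access to the full texts of these two works and cannot exclude an overlap with them. The statement we prove and our comparison of proofs refer to the report [4].

Section 2 fixes the model. Section 3 defines the MILP and proves the theorem. Section 4 explains the role of the signs and records the stronger pruning condition. Section 5 concludes.

## 2 Gas Networks with Fixed Topology

We use the model of [4] after all discrete variables have been fixed. The network is a finite directed graph $(V,A')$, and $\delta^+(v)$ and $\delta^-(v)$ are the sets of arcs leaving and entering $v$. A node $v$ has a given supply $d_v$, a pressure $p_v$ and a potential $\pi_v$. An arc $a$ has a flow $q_a$ and a control variable $y_a$.

The pressure loss on an arc is described by constants $\alpha_a\ge0$, $\beta_a\in\mathbb R$, $\gamma_a>0$ and a strictly increasing function $\varphi_a(t)=t|t|^{k_a}$. Weymouth's law has $k_a=1$. The operating range of the arc is given by a matrix $A_a$ with three columns and a vector $b_a$.

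The factors $\gamma_a$ encode differences in height. As in [4], they are assumed to be *consistent*: their product around any cycle of the underlying undirected graph is $1$, where an arc traversed backwards contributes $\gamma_a^{-1}$. Choose a root in each component and let $g_v$ be the corresponding product along a path from the root to $v$. By consistency the choice of path does not matter, so

$$
g_v>0\quad(v\in V),\qquad g_w=g_v\gamma_a\quad(a=(v,w)\in A'). \tag{2.1}
$$

The **active transmission problem** asks for real vectors $(q,\pi,p,y)$ such that, for all $v\in V$ and all $a=(v,w)\in A'$,

$$\alpha_a\varphi_a(q_a)=\pi_v-\gamma_a\pi_w+\beta_ay_a, \tag{2.2a}$$

$$\pi_v=p_v|p_v|, \tag{2.2b}$$

$$\sum_{e\in\delta^+(v)}q_e-\sum_{e\in\delta^-(v)}q_e=d_v,\qquad \underline q_a\le q_a\le\bar q_a, \tag{2.2c}$$

$$A_a(q_a,p_v,p_w)^T\le b_a, \tag{2.2d}$$

$$\underline\pi_v\le\pi_v\le\bar\pi_v,\qquad \underline y_a\le y_a\le\bar y_a. \tag{2.2e}$$

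The bounds are given real numbers, and each lower bound is at most the corresponding upper bound.

## 3 Sufficient Pruning Conditions for the Active Transmission Problem

Fix a *reference point* $(\tilde q,\tilde\pi,\tilde p,\tilde y)$ that satisfies (2.2a) and (2.2b). It may violate all other constraints. In [4] it is also required to conserve flow, which we shall not need.

### 3.1 The Infeasibility Detection MILP

The constants of the MILP record which constraints are tight or violated at the reference point. For $a=(v,w)$, call a row $(c_1,c_2,c_3)$ of $A_a$ *critical* if $c_1\tilde q_a+c_2\tilde p_v+c_3\tilde p_w$ is at least the corresponding entry of $b_a$. Define six bounds as follows.

| Bound | Equals $0$ if | Otherwise |
|---|---|---|
| $\bar s_a$ | $\beta_a\tilde y_a=\max\{\beta_a\underline y_a,\beta_a\bar y_a\}$ | $+\infty$ |
| $\underline s_a$ | $\beta_a\tilde y_a=\min\{\beta_a\underline y_a,\beta_a\bar y_a\}$ | $-\infty$ |
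| $\bar x_a$ | $\bar s_a=0$, or $A_a$ has a critical row with $c_1\ge0$ and $c_2<0<c_3$ | $+\infty$ |
| $\underline x_a$ | $\underline s_a=0$, or $A_a$ has a critical row with $c_1\le0$ and $c_3<0<c_2$ | $-\infty$ |
| $\bar x_v^+$ | $\tilde\pi_v\ge\bar\pi_v$ | $+\infty$ |
| $\bar x_v^-$ | $\tilde\pi_v\le\underline\pi_v$ | $+\infty$ |

Further, let

$$
\kappa_v=\begin{cases}1&\text{if }\tilde\pi_v>\bar\pi_v,\\-1&\text{if }\tilde\pi_v<\underline\pi_v,\\0&\text{otherwise,}\end{cases}
\qquad
\kappa_a=\begin{cases}1&\text{if }\alpha_a>0,\ \tilde q_a<\underline q_a,\\-1&\text{if }\alpha_a>0,\ \tilde q_a>\bar q_a,\\0&\text{otherwise.}\end{cases}
$$

Finally, let $\tilde\kappa_a=1$ if $\alpha_a>0$ or if $A_a$ has a critical row with $c_1\ne0$, and let $\tilde\kappa_a=0$ otherwise.

**Definition 1** ([4, Definition 2])**.** The **infeasibility detection MILP** has the real variables $q_a,x_a,s_a,x_v,s_v,x_v^+,x_v^-$ and $z\ge0$. It maximizes $z$ subject to the flow constraints (2.2c) and, for all $v\in V$ and all $a=(v,w)\in A'$,

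$$
\underline s_a\le s_a\le\bar s_a,\qquad
s_v-s_w+s_a\ \begin{cases}\ge\kappa_az&\text{if }\alpha_a(q_a-\tilde q_a)>0,\\=0&\text{if }\alpha_a(q_a-\tilde q_a)=0,\\\le\kappa_az&\text{if }\alpha_a(q_a-\tilde q_a)<0,\end{cases} \tag{3.1a}
$$

$$
x_v^+-x_v^-=x_v+\kappa_vz,\qquad 0\le x_v^+\le\bar x_v^+,\qquad 0\le x_v^-\le\bar x_v^-, \tag{3.1b}
$$

$$
\underline x_a\le x_a\le\bar x_a,\qquad
x_v-x_w+x_a\ \begin{cases}\ge0&\text{if }\tilde\kappa_a(q_a-\tilde q_a)>0,\\=0&\text{if }\tilde\kappa_a(q_a-\tilde q_a)=0,\\\le0&\text{if }\tilde\kappa_a(q_a-\tilde q_a)<0.\end{cases} \tag{3.1c}
$$

Apart from the grouping of the constraints, this is problem (3.8) of [4] with the constants (3.9) given there.

### 3.2 Certifying Infeasibility by Signs of Pressure Differences

**Theorem 1** (Humpola [4, Theorem 1])**.** *In the model of Section 2, let the reference point satisfy (2.2a) and (2.2b). If the infeasibility detection MILP has no feasible point, or if its optimal value is zero, then (2.2) has no solution.*

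*Proof.* Let $(q,\pi,p,y)$ solve (2.2). It suffices to extend $q$, which satisfies (2.2c), to a solution of (3.1) with $z>0$.

Write $\Delta q=q-\tilde q$, and define $\Delta\pi,\Delta p,\Delta y$ likewise. Subtracting the two instances of (2.2a) on an arc $a=(v,w)$ gives

$$
h_a:=\alpha_a\bigl(\varphi_a(q_a)-\varphi_a(\tilde q_a)\bigr)=\Delta\pi_v-\gamma_a\Delta\pi_w+\beta_a\Delta y_a. \tag{3.2}
$$

Since $\varphi_a$ is strictly increasing, $h_a$ has the sign of $\alpha_a\Delta q_a$. By (2.2b), $\Delta p_v$ has the sign of $\Delta\pi_v$. By (2.2d), every critical row of $A_a$ satisfies

$$
c_1\Delta q_a\le-c_2\Delta p_v-c_3\Delta p_w. \tag{3.3}
$$

With $\operatorname{sgn}0=0$, set

$$
\begin{aligned}
s_v&=g_v\Delta\pi_v, &\qquad x_v&=\operatorname{sgn}\Delta\pi_v,\\
s_a&=g_v\beta_a\Delta y_a, & x_a&=\text{the point of }[\underline x_a,\bar x_a]\text{ closest to }x_w-x_v.
\end{aligned} \tag{3.4}
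$$

Choose $z\in(0,1]$ no larger than any of the nonzero numbers $g_v|h_a|$, $a=(v,w)\in A'$. Let $x_v^+$ and $x_v^-$ be the positive and negative parts of $x_v+\kappa_vz$.

*Constraints (3.1a).* The bounds on $s_a$ hold because $\beta_ay_a$ lies between $\beta_a\underline y_a$ and $\beta_a\bar y_a$. By (2.1) and (3.2), $s_v-s_w+s_a=g_vh_a$. This number is at least $z$, zero, or at most $-z$ according as $\alpha_a\Delta q_a$ is positive, zero, or negative. As $|\kappa_a|\le1$, the constraints hold.

*Constraints (3.1b).* Only the upper bounds need checking. If $\kappa_v\neq0$, then $\kappa_v=-x_v$ by (2.2e). So $x_v+\kappa_vz$ is either $x_v$ or $(1-z)x_v$. Hence $x_v^+>0$ implies $\tilde\pi_v<\pi_v\le\bar\pi_v$, and then $\bar x_v^+=\infty$. Likewise $x_v^->0$ implies $\tilde\pi_v>\pi_v\ge\underline\pi_v$, and then $\bar x_v^-=\infty$.

*Constraints (3.1c).* The bounds on $x_a$ hold by construction. It remains to show that if $x_v-x_w+x_a$ is nonzero, then $\tilde\kappa_a\Delta q_a$ has the same sign.

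Suppose $x_v-x_w+x_a<0$. By the choice of $x_a$, this means $\bar x_a=0$ and $x_v<x_w$. Since $x_v$ and $x_w$ are signs,

$$
\Delta\pi_v\le0\le\Delta\pi_w\quad\text{and}\quad\Delta p_v\le0\le\Delta p_w, \tag{3.5}
$$

with at least one strict inequality in each chain. The bound $\bar x_a=0$ comes either from $\bar s_a=0$ or from a critical row with $c_1\ge0$ and $c_2<0<c_3$. In the first case $\beta_a\Delta y_a\le0$, so (3.2) gives $\alpha_a\Delta q_a<0$. In the second case (3.3) gives $c_1\Delta q_a<0$. Either way the nonnegative coefficient $\alpha_a$ or $c_1$ must be positive. Thus $\tilde\kappa_a=1$ and $\Delta q_a<0$.

If $x_v-x_w+x_a>0$, then $\underline x_a=0$ and the inequalities (3.5) are reversed. Now either $\underline s_a=0$ and (3.2) gives $\alpha_a\Delta q_a>0$, or a critical row has $c_1\le0$ and $c_3<0<c_2$, and (3.3) gives $c_1\Delta q_a<0$. Thus $\tilde\kappa_a=1$ and $\Delta q_a>0$. $\square$

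## 4 Interpretation of the Sign Construction

The blocks (3.1a) and (3.1c) look alike, so one might try to use the differences themselves in both. Operating ranges prevent this.

Consider a single compressor $a=(v,w)$ with $\alpha_a=0$, $\beta_a=\gamma_a=1$, $y_a\in[0,20]$ and the operating range $p_w\le2p_v$. Compare the pressures $\tilde p=(1,2)$ and $p=(2,4)$ at the same flow. The row $(0,-2,1)$ is critical, so $\bar x_a=0$, and (3.1c) forces $x_v\ge x_w$. Both $\Delta p=(1,2)$ and $\Delta\pi=(3,12)$ violate this inequality. Their common sign vector $(1,1)$ satisfies it.

The general fact behind this example is

$$
\operatorname{sgn}t<\operatorname{sgn}u\quad\Longrightarrow\quad\lambda t<\mu u\quad\text{for all }\lambda,\mu>0.
$$

Signs do not depend on positive coefficients, and they do not distinguish pressures from potentials. One vector therefore serves all arcs at once, and nothing has to be propagated through the network.

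The construction also links the variables $x_v$ and $s_v$, which share no constraint in Definition 1.

**Corollary 1.** *Under the same assumptions, Theorem 1 remains true if the MILP is extended by the indicator constraints*

$$
s_v>0\Rightarrow x_v=1,\qquad s_v=0\Rightarrow x_v=0,\qquad s_v<0\Rightarrow x_v=-1\qquad(v\in V). \tag{4.1}
$$

*The extended problem certifies infeasibility whenever the original one does. For some network and reference point, only the extended problem does so.*

*Proof.* The point (3.4) satisfies (4.1) because $g_v>0$. This proves the first claim. The second holds because additional constraints cannot create a feasible point with $z>0$.

For the last claim, take two nodes $v,w$ with zero supplies and all potential bounds equal to $1$. Join them by two arcs, each with $\gamma=k=1$ and without operating range constraints:

- a pipe $a=(v,w)$ with $\alpha_a=1$, $\beta_a=0$, $y_a=0$ and $q_a\in[1,2]$;
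- a compressor $e=(w,v)$ with $\alpha_e=0$, $\beta_e=1$, $y_e\in[0,4]$ and $q_e\in[0,2]$.

Use the reference point $\tilde q=\tilde y=0$, $\tilde\pi=\tilde p=(1,1)$. Then $\kappa_v=\kappa_w=0$ and $\kappa_a=1$. The original MILP has the feasible point $q_a=q_e=s_v=s_e=z=1$, with all other variables zero, so it gives no certificate.

In the extended problem, (3.1b) forces $x_v=x_w=0$, and (4.1) then forces $s_v=s_w=0$. The bounds give $s_a=0$ and $q_a>\tilde q_a$, so (3.1a) on the pipe reads $0\ge z$. Hence no feasible point has $z>0$. $\square$

## 5 Conclusions and Outlook

The pruning theorem of [4] follows by subtracting the constraints of two network states and taking signs. Apart from the height weights (2.1), which the original proof also uses, every step concerns one node or one arc. The explicit solution also justifies the additional constraints (4.1). We have not tested them computationally, and it remains open whether the extra pruning outweighs the cost of a larger detection problem on realistic networks.

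## References

1. C. Borraz-Sánchez, R. Bent, S. Backhaus, H. Hijazi, and P. Van Hentenryck. Convex relaxations for gas expansion planning. arXiv:1506.07214, 2015.
2. F. M. Hante and M. Schmidt. Gas transport network optimization: Mixed-integer nonlinear models. Preprint, Optimization Online, 2023.
3. J. Humpola. *Gas Network Optimization by MINLP*. PhD thesis, Technische Universität Berlin, 2014.
4. J. Humpola. Sufficient pruning conditions for MINLP in gas network design. ZIB-Report 15-04, Zuse Institute Berlin, 2015.
5. J. Humpola and F. Serrano. Sufficient pruning conditions for MINLP in gas network design. *EURO Journal on Computational Optimization*, 5(1–2):239–261, 2017.
6. S. Srinivasan, K. Sundar, V. Gyrya, and A. Zlotnik. Numerical solution of the steady-state network flow equations for a non-ideal gas. arXiv:2204.00071, 2022.
7. M. Vuffray, S. Misra, and M. Chertkov. Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: General analysis and application to natural gas flows. arXiv:1504.00910, 2015.
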